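\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}

\begin{document}

\title{Exact Limits of Multi-tier Caching Along a Chain: Coding Replaces the Uplink}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Video reaches a viewer through several tiers of caches, and it moves in one direction only. A chunk that leaves the edge cache cannot be handed back to the tier above, so the tiers must duplicate content or fetch it again. We show that coding removes this loss entirely. Consider a chain of caches feeding one edge router, with long chunks and with playback buffers counted as edge memory. Three classes of schemes then have the same limits, slot by slot and on every request sequence: arbitrary codes with free upstream links, uncoded caching with free upstream links, and an explicit linear code that sends no data upstream. In this code, each tier stores the leading coefficients of an interpolation polynomial.

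For Poisson requests and a large catalog, we obtain in closed form, up to its boundary, the region of memories and bandwidths in which the stall probability can be made to vanish. For an arbitrary sequence of chunk requests, we attain Belady's bound on all links at once, and one randomized online scheme has the optimal competitive ratio on every link. Finally, we determine how much more memory uncoded one-way caching needs to match the coded optimum on every sequence. The factor is $4/3$ for two equal tiers and tends to $e$ for many. With less memory, its traffic can be larger by an unbounded factor.
\end{abstract}

\section{Introduction}

Much of today's video is served by content distribution networks (CDNs), in which a request climbs from an edge router through one or more cache servers to an origin. Memory and bandwidth are paid for at every tier, and viewers stall when they do not suffice. Al-Abbasi, Aggarwal and Ra \cite{source} studied such a system through its stall duration tail probability (SDTP). They asked which multi-tier caching strategy is best, and they optimized a bound within one family of strategies: fixed prefixes at the cache servers and timers at the edge. We consider all strategies, including dynamic and coded ones, when the tiers form a chain.

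There is a natural benchmark. The tiers below a link can be viewed as one cache with their total memory, and the link cannot carry less than that cache must fetch. To meet this benchmark on every link, the tiers should hold disjoint contents, and a chunk should move away from the edge when it becomes less urgent. Such a move is an upstream transfer, which a one-way hierarchy cannot make. Streaming calls for these moves constantly, since a chunk is urgent while another viewer is close behind and much less so afterwards.

A small example shows a way out. Let the edge and its parent have room for one chunk each, and let chunks $A$ and $B$ be played alternately. Without coding, the origin has to resend data again and again. If the parent stores $A\oplus B$, however, the edge can exchange either chunk for the other indefinitely. The evicted chunk behaves as if it had been sent to the parent. We show that this effect can be obtained for all cache sizes, any number of tiers and contents that change arbitrarily, and that no code achieves anything more.

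Our contributions, all for a chain feeding one edge router, are the following.
\begin{itemize}
\item We prove that one-way coded caching is equivalent to uncoded caching with free upstream transfers, up to a rounding error that vanishes for long chunks. The equivalence preserves causality, the traffic bound of each link in each slot, and the stall duration of each viewer. The converse covers nonlinear codes (Theorem~\ref{th:equiv}).
\item For Poisson requests to many videos, we find an explicit function $R$ that governs stalls. Suppose the edge has more than enough room for the chunks being played. The stall probability can be made exponentially small if every link has capacity above $R(K)$, where $K$ is the total memory below that link. It is bounded away from zero if some link has capacity below $R(K)$ (Theorem~\ref{th:poisson}).
\item For an arbitrary sequence of chunk requests, we minimize the traffic on all links simultaneously (Theorem~\ref{th:offline}). We also give one randomized online scheme whose competitive ratio on every link is the optimal value $1+\frac12+\dots+\frac1K$ (Theorem~\ref{th:online}).
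\item We determine the exact worst-case memory penalty for not coding, for every profile of cache sizes. Its supremum is $e$ (Theorem~\ref{th:uncoded}).
\end{itemize}

Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:model} gives the model. Section~\ref{sec:equiv} presents the code and the equivalence. Section~\ref{sec:sdtp} treats stalls under Poisson requests, Section~\ref{sec:opt} treats arbitrary requests, and Section~\ref{sec:unc} compares with uncoded caching. Section~\ref{sec:conc} concludes. The longer proofs are in the appendices.

\section{Related Work}\label{sec:rel}

Duplication between tiers has mainly been studied for storage systems. Wong and Wilkes \cite{wong} avoid it by demoting evicted blocks to the next tier, which costs upstream bandwidth. The closest work to ours is that of Gill \cite{gill}. He bounds the performance of any hierarchy by the miss counts of Belady's algorithm \cite{belady} at the cumulative cache sizes, and he gives an offline policy that does not meet this bound in general. We show that a code meets the bound without demotions, and that uncoded policies without demotions can miss it by any factor. The XOR cache of Pan and San Miguel \cite{xor} stores the XOR of two lines in a last-level processor cache when one of them is also in a private cache. This is the idea of the two-chunk example above. To our knowledge, neither the general code nor its optimality was known.

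Coded caching \cite{man}, including its online \cite{pedarsani} and hierarchical \cite{karam} versions, gains by making one transmission useful to several caches. That gain is absent in a chain, and ours has a different source. Information-theoretic limits for one statically filled cache appear in \cite{wang}. Our code is built from nested Reed--Solomon codes \cite{rs}.

For a single cache, the optimal randomized competitive ratio is the harmonic number \cite{fiat,mcgeoch}. At any one cache size, our online rule uses the distribution of the algorithm \textsc{Equitable} \cite{acn}, which rests on the work function structure of \cite{kp}. Random priorities were used to realize this distribution in \cite{onlinemin}. The additional fact that we need is that the rule is nested across all sizes. The constant $e$ in Theorem~\ref{th:uncoded} arises from a reduction to online bidding, whose value was found in \cite{bidding}.

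Prefix caching \cite{sen} and interval caching \cite{dan} are classical methods for video, and the optimal policy of Section~\ref{sec:sdtp} combines them. The multicast bounds of \cite{evz} treat client buffers as free, whereas we charge for all storage. Exact analyses of timer-based cache networks \cite{berger} evaluate given uncoded policies and do not bound all schemes.

\section{System Model}\label{sec:model}

\subsection{Target System}

There are $J$ tiers of caches. Tier $1$ is the edge router and tier $J+1$ is the origin. Link $j$ leads from tier $j+1$ down to tier $j$. The origin holds $N$ chunks $W_1,\dots,W_N$, which are independent uniform strings of $F$ bits. Memory and traffic are measured in chunks. Tier $j\le J$ has memory $M_j>0$ and is initially empty. We write
\[
K_j=M_1+\dots+M_j,\qquad K_0=0 .
\]

In \cite{source}, the second tier consists of parallel servers. This case is covered if each server has the same share of the tier's memory as of its incoming and outgoing bandwidth. Indeed, merging the servers can only help, and a scheme for the merged tier can be run on stripes of the chunks cut in those shares. We do not treat other parallel configurations.

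\subsection{System Description}

Time is divided into slots of one chunk's playing time. Let $Z_j(t)$ be the content of tier $j$ at the end of slot $t$, a string of at most $M_jF$ bits. In slot $t$, messages $X_J(t),\dots,X_1(t)$ cross the links in this order. The origin computes $X_J(t)$ from the chunks. Tier $j$ computes $Z_j(t)$ and, if $j>1$, the message $X_{j-1}(t)$ from $Z_j(t-1)$ and $X_j(t)$. The \emph{traffic} of link $j$ in slot $t$ is the length of $X_j(t)$ divided by $F$.

A \emph{scheme} chooses these maps, the message lengths, and the set $D(t)$ of chunks played in slot $t$. Every chunk of $D(t)$ must be a function of $Z_1(t)$. Thus, as in \cite{source}, the edge router stands for its users, and their playback buffers are part of $M_1$.

The choices may depend on the requests and on any randomness that is independent of the chunks, such as a private seed or fluctuating link capacities. They may not depend on the chunk contents. The scheme is \emph{causal} if its choices in slot $t$ use only what has been observed by slot $t$. Control information and computation are not charged. A scheme is \emph{uncoded} if each tier only stores and forwards raw bits that it holds or has just received.

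\subsection{Stall Duration}

A viewer who requests a video of $L$ chunks in slot $s$ plays them in slots $t_1<\dots<t_L$. We require $t_1\ge s+d_s$, where the integer $d_s\ge0$ is the start-up delay. The stall duration is
\[
\Gamma=t_L-(s+d_s+L-1),
\]
with $\Gamma=\infty$ if playback never ends. The SDTP is $\Pr(\Gamma>\sigma)$. Chunk $g$ is \emph{due} in slot $s+d_s+g-1$, and $\Gamma=0$ exactly when every chunk is played when due.

\subsection{Pooled Schedules}

A \emph{pooled schedule} specifies the sets $D(t)$ and numbers $z_{j,k}(t)$, which are zero at $t=0$ and satisfy
\begin{align}
&0=z_{0,k}(t)\le z_{1,k}(t)\le\dots\le z_{J,k}(t)\le1,\label{nest}\\
&\textstyle\sum_k\big(z_{j,k}(t)-z_{j-1,k}(t)\big)\le M_j,\label{mem}\\
&z_{1,k}(t)=1\quad\text{for }k\in D(t).\label{play}
\end{align}
Its \emph{load} on link $j$ in slot $t$ is
\begin{equation}
\ell_j(t)=\textstyle\sum_k\big(z_{j,k}(t)-z_{j,k}(t-1)\big)^+ .\label{load}
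\end{equation}
This describes an uncoded hierarchy with free upstream transfers. Tier $j$ holds the slice of chunk $k$ between the fractions $z_{j-1,k}$ and $z_{j,k}$, and only downward moves are charged.

\section{Equivalence of Coded Schemes and Pooled Schedules}\label{sec:equiv}

We first describe the code. Consider a collection of symbols $a$, each with a value $w_a$ in a finite field and with its own point $\alpha_a$ of that field. For a set $C$ of symbols, let $f_C$ be the polynomial of degree less than $|C|$ with $f_C(\alpha_a)=w_a$ for all $a\in C$.

Fix integers $0=\kappa_0<\kappa_1<\dots<\kappa_J$, and let $C_1\subset\dots\subset C_J$ be sets with $|C_j|=\kappa_j$. The tiers \emph{represent} these sets if tier $j$ stores the coefficients of $f_{C_j}$ of degrees $\kappa_{j-1},\dots,\kappa_j-1$. This takes $\kappa_j-\kappa_{j-1}$ field elements. The edge has all of $f_{C_1}$, so it knows every symbol of $C_1$. The content of tier $j$ does not depend on which symbols of $C_j$ lie below it.

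\begin{lemma}\label{lem:code}
The tiers can pass from representing $(C_j)$ to representing any other nested sets $(C'_j)$ of the same sizes by sending $|C'_j\setminus C_j|$ field elements down link $j$ and nothing upstream.
\end{lemma}

\begin{proof}
Link $j$ carries the residuals
\begin{equation}
w_a-f_{C_j}(\alpha_a),\qquad a\in C'_j\setminus C_j .\label{resid}
\end{equation}
The origin can compute them for $j=J$. Suppose that tier $j$ has received them. Its stored coefficients form the polynomial $f_{C_j}-P$, where $P$ is unknown and has degree less than $\kappa_{j-1}$. By evaluating this polynomial and adding the residuals, the tier obtains the masked values
\[
\tilde w_a=w_a-P(\alpha_a),\qquad a\in C_j\cup C'_j .
\]
Let $C\subseteq C_j\cup C'_j$ have at least $\kappa_{j-1}$ elements. Interpolation on $C$ reproduces $P$, so interpolating the masked values on $C$ gives $\tilde f_C=f_C-P$.

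With $C=C'_j$, the coefficients of $\tilde f_C$ of degree at least $\kappa_{j-1}$ are the required new content. With $C=C_{j-1}$ the mask cancels:
\[
\tilde w_a-\tilde f_{C_{j-1}}(\alpha_a)=w_a-f_{C_{j-1}}(\alpha_a),\qquad a\in C'_{j-1}.
\]
Hence tier $j$ can also send the residuals of link $j-1$.
\end{proof}

The next theorem says that this code realizes every pooled schedule, and that no scheme can do more.

\begin{theorem}\label{th:equiv}
(a) For every scheme, even one that may send unlimited data upstream, there is a pooled schedule with the same sets $D(t)$ whose load is at most the scheme's traffic on every link in every slot.

(b) Suppose that the memories $M_j$ and the values of a pooled schedule are multiples of $1/q$, that $q$ divides $F$, and that
\begin{equation}
2^{F/q}\ge q(N+K_J).\label{field}
\end{equation}
Then there is a linear scheme with the same sets $D(t)$ and no upstream data whose traffic is at most the schedule's load on every link in every slot.

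Both constructions preserve causality.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:equiv}.
\end{proof}

Rounding an arbitrary pooled schedule up to multiples of $1/q$ adds at most $N/q$ to each memory and each load. This error can be made to vanish as $F\to\infty$. Apart from it, minimizing the SDTP over all codes is the same problem as minimizing it over pooled schedules, for any threshold $\sigma$ and any request process. For given playback times and link capacities, \eqref{nest}--\eqref{load} is a linear feasibility problem.

Lemma~\ref{lem:code} also holds on a tree, with the same proof. A node whose set has $\kappa$ symbols, and whose children hold subsets of at least $\kappa'$ symbols each, needs to store only $\kappa-\kappa'$ coefficients. The children may all hold different subsets. We make no claim of optimality for trees.

\section{Stall Probability under Poisson Requests}\label{sec:sdtp}

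There are finitely many video types $i$ and $n$ videos of each type. A video of type $i$ has $L_i$ chunks and receives independent Poisson requests at rate $\lambda_i>0$ per slot. In this section, tier $j$ has memory $nM_j$ and link $j$ may carry at most $nc_j$ in each slot. Let $P_0$ be the upper limit, as $T\to\infty$, of the expected number of requests in slots $1,\dots,T$ with $\Gamma>0$, divided by the expected number of all requests in these slots. This is the weighted SDTP of \cite{source} at $\sigma=0$.

Chunk $g$ of a type-$i$ video is due in each slot independently with probability $p=p_i=1-e^{-\lambda_i}$. This becomes known $x=d_s+g-1$ slots in advance. Let $G$ be the number of idle slots between two consecutive due slots, so that $\Pr(G=u)=p(1-p)^u$. The expected length of the gap, given what is known one slot after the due slot that opens it, is
\[
I_{i,g}=\begin{cases}G,&G\le x,\\ x+1/p,&G>x.\end{cases}
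\]
Define
\begin{align}
\phi(\theta)&=\sum_{i}\sum_{g=1}^{L_i}p_i\big(1+\E\min\{I_{i,g},\theta\}\big),\\
R(K)&=\sup_{\theta>0}\frac{\phi(\theta)-K}{\theta}.
\end{align}
Put $K_{\min}=\sum_ip_iL_i$ and $K_{\max}=\sum_iL_i$. Then $R=\infty$ below $K_{\min}$ and $R=0$ from $K_{\max}$ on. For $K\ge K_{\min}$, linear programming duality gives
\begin{equation}
\begin{split}
R(K)=\min_{0\le y\le1}\ &\textstyle\sum_{i,g}p_i\,\E[1-y(I_{i,g})]\\
\text{s.t.}\ &\textstyle\sum_{i,g}p_i\big(1+\E[I_{i,g}\,y(I_{i,g})]\big)\le K .
\end{split}\label{knap}
\end{equation}
This is a fractional knapsack problem, solved by raising $y(I)$ to $1$ in increasing order of $I$.

Hence $R$ is piecewise linear and strictly decreasing on $[K_{\min},K_{\max}]$. Each threshold $\theta$ gives one of its corner points $(K,R)$ as a sum over the pairs $(i,g)$. A pair with $x+1/p\le\theta$ contributes $(1,0)$. Any other pair contributes
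\[
\Big(1-(1-p)^{v}(1-p+pv),\ \ p(1-p)^{v}\Big),
\]
where $v=1+\min\{x,\lfloor\theta\rfloor\}$.

\begin{lemma}\label{lem:gap}
Let $z_k(t)\in[0,1]$ be chosen causally for each chunk $k$, with $z_k(0)=0$. Let $U_T$ count the pairs $(k,t)$ with $t\le T$ for which $k$ is due and $z_k(t)<1$. For every $\theta>0$,
\begin{multline*}
\E\sum_{t\le T}\sum_k\Big[z_k(t)+\theta\big(z_k(t)-z_k(t-1)\big)^+\Big]\\
\ge nT\phi(\theta)-(1+\theta)\E U_T-O(1),
\end{multline*}
where the last term does not depend on $T$.
\end{lemma}

\begin{theorem}\label{th:poisson}
(a) Every causal scheme satisfies, for all $n$, $j$ and $\theta>0$,
\[
P_0\ge\frac{\phi(\theta)-K_j-\theta c_j}{(1+\theta)\,(\max_iL_i)\sum_i\lambda_i}.
\]
In particular, if $c_j<R(K_j)$ for some $j$, then $P_0$ is bounded away from zero uniformly in $n$ and $F$.

(b) Suppose that $M_1>K_{\min}$ and $c_j>R(K_j)$ for all $j$. There are $\eta>0$ and an integer $q$ such that, for all large $n$ and every multiple $F$ of $q$ with $2^{F/q}\ge qn(K_{\max}+K_J)$, a causal linear scheme has $P_0\le e^{-\eta n}$.
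\end{theorem}

\begin{proof}
The lemma and the theorem are proved in Appendix~\ref{app:poisson}.
\end{proof}

Thus the links impose separate conditions, with no tradeoff between them. The optimal policy has one threshold per tier, and during each gap it assigns the chunk to the lowest tier whose threshold exceeds $I$. The chunks with $d_s+g-1+1/p_i\le\theta$ are always kept, and they form a prefix of the video. Later chunks are kept only when the next viewer is known to be close.

The converse concerns $\sigma=0$. With a positive stall allowance, a scheme may also merge viewers by delaying them. Theorem~\ref{th:equiv} still applies to that problem, but we have no closed form for it.

\section{Traffic Minimization and Proposed Algorithm}\label{sec:opt}

\subsection{Problem Formulation}

We now drop all statistical assumptions. An arbitrary sequence of chunks $r_1,r_2,\dots$ must be played, one per slot, so that $D(t)=\{r_t\}$. The memories $M_j$ are positive integers and $2^F\ge N+K_J$. The objectives are the total traffics of the $J$ links. Let $\OPT(K)$ be the least number of misses of an ordinary, initially empty cache of $K$ chunks on the sequence. It is attained by Belady's algorithm \cite{belady}.

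A \emph{stack algorithm} is a replacement rule whose content at size $K$ is always contained in its content at size $K+1$. Belady's algorithm with fixed tie-breaking and the least-recently-used rule are both stack algorithms \cite{mattson}.

\begin{theorem}\label{th:offline}
Every scheme has total traffic at least $\OPT(K_j)$ on link $j$. One linear scheme, which knows the sequence, attains these values on all links simultaneously. More generally, every stack algorithm yields a linear scheme whose traffic on each link $j$ is at most the algorithm's number of misses at size $K_j$.
\end{theorem}

\begin{proof}
The contents of a stack algorithm at sizes $K_1,\dots,K_J$ form a pooled schedule with $q=1$, so Theorem~\ref{th:equiv}(b) applies.

For the lower bound, take the schedule given by Theorem~\ref{th:equiv}(a). For two consecutive requests of a chunk $k$ in slots $s<s'$, let $y$ be the minimum of $z_{j,k}$ over $[s,s']$. The total load is at least the number of distinct chunks plus $\sum(1-y)$. In each slot $t$, the values $y$ of the intervals with $s<t<s'$ sum to at most $K_j-1$. These constraints form an interval matrix, which is totally unimodular. Hence $\sum(1-y)$ has a minimizer with values in $\{0,1\}$. Such a minimizer describes an ordinary cache of size $K_j$.
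\end{proof}

\subsection{Proposed Algorithm}

An online scheme learns $r_t$ only in slot $t$. By Theorem~\ref{th:equiv}, it suffices to find nested contents that are optimally competitive at every size.

Let $\mathcal E$ consist of the chunks and $K_J$ dummies. For each size $s\le K_J$, the algorithm keeps a matroid of rank $s$ on $\mathcal E$, with rank function $\rho_s$. We write $A+r$ for $A\cup\{r\}$.
\begin{enumerate}
\item \textbf{Initialization.} The only basis of rank $s$ consists of the first $s$ dummies. Each element of $\mathcal E$ receives, once and for all, an independent exponential weight of mean $1$.
\item \textbf{Update.} On a request for $r$, set for all $A\not\ni r$
\begin{equation}
\begin{split}
\rho'_s(A)&=\min\{\rho_s(A+r)-\rho_s(\{r\}),\,s-1\},\\
\rho'_s(A+r)&=\rho'_s(A)+1 .
\end{split}\label{rank}
\end{equation}
This contracts $r$ if $r$ lies in some basis, and truncates the matroid otherwise. In both cases it then adds $r$ to every basis.
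\item \textbf{Delivery.} Let $C_j$ be the minimum-weight basis of rank $K_j$. Represent these sets by Lemma~\ref{lem:code}, with value zero for the dummies.
\end{enumerate}

\begin{theorem}\label{th:online}
Let $h(K)=1+\frac12+\dots+\frac1K$. The sets $C_j$ above are nested and contain the requested chunk. On every fixed sequence, the expected traffic of every link $j$ is at most $h(K_j)\OPT(K_j)$. If $N>K_j$, no online scheme has a smaller ratio on link $j$, even with an additive constant and even if the other links are ignored.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:online}.
\end{proof}

\section{Comparison with Uncoded Caching}\label{sec:unc}

Our baseline is the best uncoded scheme without upstream transfers, in the setting of Section~\ref{sec:opt}. It knows the whole sequence and may split chunks into bits. We ask by what factor its memories must be enlarged to match Theorem~\ref{th:offline}.

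For a set $B\subseteq\{1,\dots,J\}$ that contains $J$, let $\cost_B(j)$ be the sum of $K_i$ over the elements $i$ of $B$, up to and including the first element that is at least $j$. Define
\begin{equation}
\beta^*=\min\ \max_{j}\ \frac{\E\,\cost_B(j)}{K_j},\label{beta}
\end{equation}
where the minimum is over the distributions of $B$.

\begin{theorem}\label{th:uncoded}
(a) If $\beta>\beta^*$ and $F$ is large enough, then on every sequence some uncoded scheme with memories $\beta M_j$ has traffic at most $\OPT(K_j)$ on every link $j$.

(b) If $\beta<\beta^*$, then for every $C$ there is a sequence over $K_J$ chunks on which every uncoded scheme with memories $\beta M_j$, for any $F$, has traffic above $C\cdot\OPT(K_j)$ on some link $j$.

(c) For $J\ge2$ we have $1<\beta^*<e$. For $J=2$ and $\gamma=K_1/K_2$ we have $\beta^*=1/(1-\gamma+\gamma^2)$, which is $4/3$ for equal tiers. For $J$ equal tiers, $\beta^*\to e$ as $J\to\infty$.
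\end{theorem}

\begin{proof}
See Appendix~\ref{app:uncoded}.
\end{proof}

Coding is also needed under Poisson requests.

\begin{corollary}\label{cor:strict}
In the setting of Section~\ref{sec:sdtp}, let $J=2$ and $K_{\min}<K_1<K_2\le K_{\max}$. There is $\epsilon>0$ such that, if $c_2<R(K_2)+\epsilon$, no causal uncoded schemes have $P_0\to0$ as $n\to\infty$, whatever the value of $c_1$.
\end{corollary}

\begin{proof}
See Appendix~\ref{app:poisson}.
\end{proof}

\section{Conclusion}\label{sec:conc}

In a chain of caches, coding is worth exactly as much as a free upstream link. The search over all coded multi-tier strategies therefore reduces to choosing nested fractions of chunks. This reduction gives the stall-free region for Poisson video requests, and the optimal offline and online traffic on all links at once for arbitrary requests.

The reduction does not cover trees, where the multicast gain of coded caching also appears, or parallel servers with unequal resource shares. In addition, an update in our code can touch every symbol of a tier. It would be useful to know how much of the gain sparse codes can retain.

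\appendices

\section{Proof of Theorem \ref{th:equiv}}\label{app:equiv}

\subsection{From a Scheme to a Schedule}

Fix the requests and all other randomness except the chunks. Every content and every message is then a function of the chunks. Write $Z_{\le j}=(Z_1,\dots,Z_j)$, and let $\mathsf H$ and $\mathsf I$ denote entropy and mutual information in units of $F$ bits. Define
\[
z_{j,k}(t)=\mathsf I\big(W_k;Z_{\le j}(t)\mid W_1,\dots,W_{k-1}\big).
\]
These numbers are determined by the maps used up to slot $t$, so they are causal if the scheme is.

Condition \eqref{nest} is immediate. Condition \eqref{play} holds because a played chunk is a function of $Z_1(t)$ and is independent of the other chunks. By the chain rule, $\sum_kz_{j,k}(t)=\mathsf H(Z_{\le j}(t))$. The left side of \eqref{mem} therefore equals $\mathsf H(Z_j(t)\mid Z_{\le j-1}(t))$, which is at most $M_j$.

To bound the load, let
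\[
z^+_k=\mathsf I\big(W_k;Z_{\le j}(t-1),X_j(t)\mid W_1,\dots,W_{k-1}\big).
\]
Clearly $z^+_k\ge z_{j,k}(t-1)$. Also $z^+_k\ge z_{j,k}(t)$, because $Z_{\le j}(t)$ is a function of $Z_{\le j}(t-1)$ and $X_j(t)$. This remains true with upstream messages, if $X_j(t)$ denotes everything sent down link $j$ in the slot. Hence
\[
\ell_j(t)\le\sum_k\big(z^+_k-z_{j,k}(t-1)\big)=\mathsf H\big(X_j(t)\mid Z_{\le j}(t-1)\big),
\]
which is at most the traffic.

\subsection{From a Schedule to a Scheme}

Cut each chunk into $q$ symbols over the field of order $2^{F/q}$, and add $qK_J$ dummy symbols of value zero. By \eqref{field}, all symbols can be given distinct points.

Let $A_j(t)$ consist of the first $qz_{j,k}(t)$ symbols of each chunk $k$. These sets are nested in $j$, and
\[
|A_j(t)\setminus A_{j-1}(t)|\le qM_j,\quad |A_j(t)\setminus A_j(t-1)|=q\ell_j(t).
\]
We enlarge them to the exact sizes $\kappa_j=qK_j$. Let $C_j(0)$ be the first $\kappa_j$ dummies. These sets are represented by all-zero contents. In slot $t$, put $C_0(t)=\emptyset$, and for $j=1,\dots,J$ choose a set $C_j(t)$ of size $\kappa_j$ with
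\[
A_j(t)\cup C_{j-1}(t)\ \subseteq\ C_j(t)\ \subseteq\ A_j(t)\cup C_j(t-1).
\]
This is possible for three reasons. The left set has at most $\kappa_{j-1}+qM_j=\kappa_j$ elements, since $A_{j-1}(t)\subseteq C_{j-1}(t)$. The right set has at least $\kappa_j$ elements. The left set lies in the right set, since $C_{j-1}(t)\subseteq A_{j-1}(t)\cup C_{j-1}(t-1)$.

As $A_j(t-1)\subseteq C_j(t-1)$, we have
\[
C_j(t)\setminus C_j(t-1)\subseteq A_j(t)\setminus A_j(t-1).
\]
Lemma~\ref{lem:code} thus performs the update with at most $q\ell_j(t)$ symbols on link $j$. Tier $j$ stores $qM_j$ symbols, and all symbols of the played chunks lie in $C_1(t)$. No future values of the schedule were used. \qed

\section{Proofs for Poisson Requests}\label{app:poisson}

\subsection{Proof of Lemma \ref{lem:gap}}

Call the expression in square brackets the cost. Raising $z_k(t)$ to $1$ in a due slot is a causal change that adds at most $1+\theta$ to the total cost. We may therefore assume that $z_k=1$ in all due slots. After slot $T$, let $z_k$ be $1$ in due slots and $0$ otherwise. Completing the last gap of each chunk then costs $O(1)$.

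Fix a chunk with parameters $p$ and $x$, and condition on slot $t$ being due. Holding the chunk in that slot costs $1$. Let $G$ be the length of the following gap, and put $\zeta_s=z_k(t+s)$ for $1\le s\le G$. The chunk is complete again in slot $t+G+1$. If $G\ge1$, the gap therefore costs at least
\[
\sum_{s=1}^{G}\zeta_s+\theta\Big(1-\min_{s\le G}\zeta_s\Big).
\]
In particular, every gap costs at least $\min\{G,\theta\}$. We use this bound when $G\le x$.

Now condition also on $G>x$, and put $V=G-x\ge1$. Let $m=\min\{\zeta_V,\dots,\zeta_G\}$, so that $m\le\zeta_V$. The gap costs at least
\[
\sum_{s\le V}\zeta_s+xm+\theta(1-m)\ \ge\ \theta+\sum_{s\le V}\zeta_s-(\theta-x)^+\zeta_V .
\]
The event $V\ge s$ and the value $\zeta_s$ are known in slot $t+s$. Given $V\ge s$, we have $V=s$ exactly when the video is requested in slot $t+s+1$. This has probability $p$, independently of the past. Hence $\E\zeta_V=p\,\E\sum_{s\le V}\zeta_s$, and the expected cost of the gap is at least
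\[
\theta+\big(1/p-(\theta-x)^+\big)\E\zeta_V\ \ge\ \min\{\theta,\,x+1/p\}.
\]
A due slot and its gap thus cost at least $1+\E\min\{I_{i,g},\theta\}$ on average. Each slot $t>x$ is due with probability $p$. Summing over slots and chunks proves the lemma. \qed

\subsection{Proof of Theorem \ref{th:poisson}}

(a) Apply Lemma~\ref{lem:gap} to the values $z_{j,k}$ from Theorem~\ref{th:equiv}(a). The left side is at most $nT(K_j+\theta c_j)$. Every pair counted by $U_T$ is due for a viewer who made a request by slot $T$ and has $\Gamma>0$. Each such viewer accounts for at most $\max_iL_i$ pairs. Divide by $nT$ and let $T\to\infty$.

(b) Since $R$ is continuous on $[K_{\min},\infty)$, there is $\delta>0$ with $(1-\delta)M_1\ge K_{\min}$ and $R((1-\delta)K_j)\le c_j-3\delta$ for all $j$. Let $y_j$ be the greedy solution of \eqref{knap} for $K=(1-\delta)K_j$. Then $y_1\le\dots\le y_J$ and $y_j(0)=1$.

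Define an ideal schedule by $z_{j,k}=1$ in due slots and $z_{j,k}=y_j(I)$ throughout a gap with index $I$. It is causal. We make it stationary by simulating requests in the slots before slot $1$. Since $\E[G\mid I]=I$, the mean of $\sum_kz_{j,k}$ is $n\min\{(1-\delta)K_j,K_{\max}\}$. So tier $j$ has mean occupancy at most $(1-\delta)nM_j$. Link $j$ has mean load at most $n(c_j-3\delta)$.

Call a slot \emph{good} if, for all $j$, the ideal occupancy is at most $(1-\delta/2)nM_j$ and the ideal load is at most $n(c_j-2\delta)$. These quantities are sums of independent bounded contributions, one from each video. By Hoeffding's inequality, a slot fails to be good with probability $e^{-\Omega(n)}$. This remains true conditionally on the requests for any one video.

For large $n$, split the videos into $\nu$ groups of at most $\delta n$ chunks each, with $\nu$ independent of $n$. The actual schedule equals the ideal one on \emph{active} groups and is zero on the others. Initially no group is active. In a good slot, one more group becomes active, if any is left. In any other slot, all groups become inactive. The occupancies never exceed $(1-\delta/2)nM_j$, and the loads never exceed $n(c_j-\delta)$.

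Rounding to multiples of $1/q$ adds at most $nK_{\max}/q$. This fits within the remaining slack for some $q$ that does not depend on $n$. Theorem~\ref{th:equiv}(b) now gives a scheme. A viewer has $\Gamma=0$ if its due slots and the $\nu$ slots before them are all good. A union bound over these boundedly many slots finishes the proof. \qed

\subsection{Proof of Corollary \ref{cor:strict}}

For an uncoded scheme, let $z_{j,k}$ be the fraction of the bits of chunk $k$ that are held in tiers $1,\dots,j$. Consider the slots in which a given bit enters the edge cache. At the end of such a slot, the bit may also be in tier $2$. If it is not, it must cross link $2$ before it can enter again. It must also cross link $2$ before its first entry. So its number of entries is at most its number of crossings of link $2$ plus the number of slots in which both tiers hold it.

Suppose that $P_0\to0$. We take expected averages per slot, divided by $n$, and let first $T$ and then $n$ tend to infinity. By Lemma~\ref{lem:gap} for $z_1$, the rate of entries is at least $R(K_1)-o(1)$. The duplicated memory is thus at least $R(K_1)-c_2-o(1)$. The average of $\sum_kz_{2,k}$ is at most $K_2$ minus the duplicated memory, so Lemma~\ref{lem:gap} for $z_2$ gives
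\[
c_2\ge R\big(K_2-R(K_1)+c_2\big).
\]
Let $\Delta=R(K_1)-R(K_2)>0$. If $c_2<R(K_2)+\Delta/2$, it follows that $c_2\ge R(K_2-\Delta/2)$. We may therefore take $\epsilon=\min\{\Delta/2,\,R(K_2-\Delta/2)-R(K_2)\}$, which is positive. \qed

\section{Proof of Theorem \ref{th:online}}\label{app:online}

For $a\in\mathcal E$, let $A_a$ be the set of elements lighter than $a$. By the greedy algorithm, $a$ lies in the minimum-weight basis $Q_s$ of rank $s$ exactly when
\begin{equation}
\rho_s(A_a+a)-\rho_s(A_a)=1.\label{greedy}
\end{equation}
After an update, the requested chunk $r$ lies in every basis. Call the request \emph{new} at size $s$ if $\rho_s(\{r\})=0$ before the update.

\subsection{The Bases Are Nested}

By \eqref{greedy}, it suffices to show that $d=\rho_{s+1}-\rho_s$ is nondecreasing under inclusion. This holds initially. Whenever it holds, $d$ takes values in $\{0,1\}$, because $d(\emptyset)=0$ and $d(\mathcal E)=1$. In particular, a request that is new at size $s+1$ is new at size $s$.

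After an update we have $d'(A+r)=d'(A)$. For $A\not\ni r$, there are three cases.
\begin{itemize}
\item If $r$ is new at neither size, then $d'(A)=d(A+r)$.
\item If $r$ is new at both sizes, then $d'(A)$ is the larger of $d(A)$ and $\mathbf 1\{\rho_s(A)=s\}$.
\item If $r$ is new only at size $s$, then $d(A+r)=1$, so $\rho_{s+1}(A+r)-1=\rho_s(A)$. Hence $d'(A)=\mathbf 1\{\rho_s(A)=s\}$.
\end{itemize}
In each case $d'$ is nondecreasing.

\subsection{The Upper Bound}

Fix $s$ and omit it from the notation. By \eqref{rank} and submodularity, an update does not increase the left side of \eqref{greedy} for any $a\ne r$. So only $r$ can enter $Q$. The expected number of entries in the slot is $1-\pi$, where $\pi=\Pr(r\in Q)$ before the update.

Let $\mu$ and $\mu'$ be the expected weights of $Q$ before and after the update. The matroid does not depend on the weights. Therefore $\mu\le s$ always, with equality initially.

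Suppose that $r$ is not new, and condition on all weights except the weight $\xi$ of $r$. Let $u$ be the least weight of a basis containing $r$, not counting $\xi$. Let $u'\le\infty$ be the least weight of a basis avoiding $r$. Since $r$ can be exchanged into any basis, $u'\ge u$. The weight of $Q$ is $u+\min\{\xi,u'-u\}$. We use the identity $\E\min\{\xi,c\}=\Pr(\xi<c)$, as in the analysis of random assignments \cite{wastlund}. It gives $\mu=\E u+\pi$. Also $\mu'=\E u+1$, so
\[
(1-\pi)+\mu-\mu'=0 .
\]

Suppose that $r$ is new. Then $\pi=0$, and $r$ replaces the heaviest element of $Q$. A minimum-weight basis also minimizes the largest weight. The heaviest element therefore has expected weight at most that of the maximum of $s$ independent exponentials, which is $h(s)$. Thus $\mu'\ge\mu+1-h(s)$, that is,
\[
(1-\pi)+\mu-\mu'\le h(s).
\]
Summing over the slots, the expected number of entries is at most $h(s)$ times the number of new requests.

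It remains to show that there are at most $\OPT(s)$ new requests. Let $Y$ be the content of Belady's cache, started with the first $s$ dummies. Initially $\rho(Y)=s$, and always $\rho(Y)\le s$. In each slot, first update $Y$. A miss lowers $\rho(Y)$ by at most one. Then update the matroid. Since $r\in Y$, formula \eqref{rank} leaves $\rho(Y)$ unchanged if $r$ is not new, and raises it by one if $r$ is new. So there are at most as many new requests as misses.

Lemma~\ref{lem:code} turns the entries at size $K_j$ into the traffic of link $j$.

\subsection{The Lower Bound}

Theorem~\ref{th:equiv}(a) lets us apply the standard paging lower bound \cite{fiat} to codes. Put $K=K_j$ and draw $T$ requests independently and uniformly from $K+1$ chunks. Since $\sum_kz_{j,k}\le K$, the expected load in each slot is at least $1/(K+1)$. Once Belady's cache is full, the time from one miss to the next is the time needed to see all $K$ other chunks. Its mean is $(K+1)h(K)$. The ratio of expected traffic to $\E\,\OPT(K)$ is therefore at least $h(K)-o(1)$ as $T\to\infty$. \qed

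\section{Proof of Theorem \ref{th:uncoded}}\label{app:uncoded}

For $i\in B$, let the \emph{label} of $i$ be one plus the preceding element of $B$, or $1$ if there is none. Then $\cost_B(j)$ is the sum of $K_i$ over the elements of $B$ with label at most $j$.

\subsection{Part (a)}

For large $F$, there is a distribution of $B$ whose probabilities are multiples of $1/F$ and for which $\E\,\cost_B(j)\le\beta K_j-J/F$ for all $j$. The last term allows for rounding the memories down to whole bits. Cut every chunk into one stripe for each $B$, in these proportions.

For each $B$ and each $i\in B$, keep a virtual cache that holds stripe $B$ of the chunks in Belady's cache of size $K_i$. Assign memory cells to the virtual caches in order of their labels, starting at tier $1$ and moving upward. The virtual caches with label at most $j$ have total size $\E\,\cost_B(j)$, so they lie in tiers $1,\dots,j$. Within a stripe, a larger virtual cache lies no lower than a smaller one, and the smallest lies at the edge.

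On a request, read each stripe from the smallest virtual cache that holds it, or else from the origin. By the stack property, exactly the smaller virtual caches miss. Send the stripe down and write it into the cells that they vacate. The stripe crosses link $j$ only if the virtual cache of the first element $i\ge j$ of $B$ misses. This happens $\OPT(K_i)\le\OPT(K_j)$ times.

\subsection{Part (b)}

Fix a large integer $T$. A phase of level $0$ is a single request, and its set consists of the requested chunk. A phase of level $j\ge1$ has a set of $K_j$ chunks and consists of $T$ \emph{rounds}. Each round runs one phase of level $j-1$ for every subset of the appropriate size. The request sequence is one phase of level $J$. Let $n_j$ be the number of phases of level $j$, and let $A_j(t)$ be the set of the one that contains slot $t$. Then $\OPT(K_j)\le K_jn_j$.

Suppose that an uncoded scheme has traffic at most $C\cdot\OPT(K_j)$ on every link. For a bit $b$, let $u_j(b,t)$ be the highest tier among $1,\dots,j$ that holds $b$ at the end of slot $t$, or $0$ if there is none. Put $u_{J+1}=J+1$. Data moves only downward, so $u_j(b,\cdot)$ can increase only when $b$ crosses link $j$. Between increases it can decrease at most $J$ times. Summed over all bits, $u_j$ therefore changes at most $(J+1)CFK_jn_j$ times.

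Let $\mathbb P_j$ be the law of $(u_1,\dots,u_J)(b,t)$ when $t$ is a uniform slot and $b$ is a uniform bit of the chunks in $A_j(t)$. We claim that, for $j\ge1$, the laws of $(u_j,\dots,u_J)$ under $\mathbb P_j$ and $\mathbb P_{j-1}$ differ by $O(1/T)$ in total variation. Here and below, constants depend only on $C$ and the memories.

To see this, consider the pair formed by $b$ and the level-$j$ round that contains $t$. By symmetry, under both ways of sampling, this pair is uniform over the $Tn_jK_jF$ possible pairs. If $(u_j,\dots,u_J)(b,\cdot)$ is constant on the round, both give the same vector. Since $n_i\le n_j$ for $i\ge j$, the vector is nonconstant for at most $J(J+1)CFK_Jn_j$ pairs. This proves the claim. By induction, the laws of $(u_i,\dots,u_J)$ under $\mathbb P_i$ and $\mathbb P_0$ differ by $O(1/T)$ for every $i$.

For $1\le a\le i\le J$, let $S_{a,i}$ be the event that $u_i=a$ and $u_{i+1}=i+1$. It says that tier $a$ holds the bit and that the next holder above is tier $i+1$. For fixed $a$, these events are disjoint. Count the bits of $A_i(t)$ for which $S_{a,i}$ holds and average over $t$. This gives
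\[
\beta M_a\ \ge\ \sum_{i\ge a}K_i\,\mathbb P_i(S_{a,i})\ \ge\ \sum_{i\ge a}K_i\,\mathbb P_0(S_{a,i})-O(1/T).
\]
Under $\mathbb P_0$ the bit is being played, so tier $1$ holds it. Let $B$ be the set of those $i\in\{1,\dots,J\}$ for which tier $i+1$ holds it. Then $J\in B$, and $S_{a,i}$ says that $i$ is an element of $B$ with label $a$. Summing over $a\le j$ gives
\[
\beta K_j\ge\E\,\cost_B(j)-O(1/T)\qquad\text{for all }j .
\]
Hence $\beta\ge\beta^*-O(1/T)$, which is false for large $T$.

\subsection{Part (c)}

Problem \eqref{beta} is randomized online bidding \cite{bidding}. We include the short calculations.

If $\beta^*\le1$, the constraint for $j=1$ forces $1\in B$ almost surely. Then $\cost_B(J)\ge K_1+K_J$, which violates the constraint for $j=J$. So $\beta^*>1$.

For $J=2$, let $\pi$ be the probability that $B=\{2\}$. The two ratios in \eqref{beta} are $1-\pi+\pi/\gamma$ and $1+(1-\pi)\gamma$. The first increases in $\pi$ and the second decreases. They are equal at $\pi=\gamma^2/(1-\gamma+\gamma^2)$, which gives the stated value.

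For the upper bound, let $U$ be uniform on $[0,1)$. For each number $e^{U+m}\ge K_1$ with $m\in\mathbb Z$, put into $B$ the largest $i$ with $K_i\le e^{U+m}$. Then $\cost_B(j)$ is at most the sum of those numbers that lie in $[K_1,eK_j)$. This sum has mean $eK_j-K_1$, so $\beta^*<e$.

For equal tiers we may scale so that $K_j=j$. Take the weights $y_j=1/j-1/(j+1)$ for $j<J$ and $y_J=1/J$. Then $\sum_jy_jK_j=h(J)$. Write $B=\{b_1<b_2<\cdots\}$ and $b_0=0$. For any positive integer $s\le J$,
\begin{align*}
\sum_jy_j\cost_B(j)&=\sum_m\frac{b_m}{b_{m-1}+1}\\
&\ge\frac{s}{s+1}\sum_{m:\,b_m\ge s}\frac{b_m+1}{b_{m-1}+1}\\
&\ge\frac{es}{s+1}\ln\frac{J+1}{s}.
\end{align*}
The last step uses $x\ge e\ln x$ and telescopes. Taking expectations shows that $\beta^*h(J)$ is at least the last expression. Let $J\to\infty$ and then $s\to\infty$. \qed

\end{document}
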